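# COLLECTIVE RHYTHMS IN EXCITATORY NEURAL FIELDS: A SHARP SPEED LIMIT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether cells that fire rarely can sustain a fast collective rhythm through excitation and refractoriness alone. We work with the large-population equations of a field of spiking cells, without any moment closure. The cells have a bounded firing intensity that is raised by input and lowered by their own spikes. They are either soft-threshold cells with exponentially fading spike history, or noisy hard-threshold cells. Let $\tau$ be the decay time of postsynaptic excitation, and let $\theta$ bound the expected number of later spikes that one spike directly suppresses. We prove that every stable rhythm has period $T\ge\tau\log(1/\theta)$, whatever the connectivity, coupling strength, gain and delays. The bound follows from an instability criterion whose constant is optimal: two-population fields with a delay have stable rhythms arbitrarily close to the threshold, with $T=(1+o(1))\tau\log(1/\theta)$. If the firing intensity recovers exponentially, with time constant $\tau_h\le\tau$, a stable rhythm needs $(1-e^{-T/\tau_h})/2$ spikes per cell per cycle in the most active part of the field. For non-degenerate fields of soft-threshold cells whose refractoriness is below an explicit threshold, a brief stimulus of almost any amplitude is followed by convergence to equilibrium.

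Short running title: A Speed Limit for Excitatory Rhythms

# 1. INTRODUCTION

There are two common pictures of a cortical rhythm. In one, the cells are oscillators and the rhythm is their synchronization. In the other, each cell stays below threshold and fires rarely, and the rhythm appears only in the population average. Models that realize the second picture at gamma frequencies typically rely on inhibition [Brunel and Hakim, 1999, Buzsáki and Wang, 2012].

Qin and Sheremet [2022] develop the second picture for a purely excitatory field. They reduce the Hodgkin-Huxley equations to a threshold cell, and average heuristically to obtain equations for a mean current and a mean excitability. These equations oscillate because firing depletes excitability. The estimated periods, two to four recovery times, fall in the gamma to ripple range. This raises the question of whether such oscillations are compatible with the rare firing that motivates the model. A closure cannot settle the question, because it discards the information about which cells are refractory.

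For excitatory rate networks without refractoriness, the answer is classical. They are monotone dynamical systems, so they have no attracting cycles, and under an irreducibility condition almost all solutions approach equilibria [Hirsch, 1988, 1989]. Refractoriness is a negative feedback, and it can produce oscillations and waves [Curtu and Ermentrout, 2001, Meijer and Coombes, 2014, Torres et al., 2021]. For refractory spiking populations, general convergence results treat weak coupling, or coupling so strong that the response saturates [Pakdaman et al., 2010, Mischler et al., 2018, Cáceres et al., 2025]. Treating weak refractoriness as a small perturbation gives no uniform answer, since a steep gain can amplify an arbitrarily small refractory signal.

Here we give a criterion that involves only the refractoriness of the single cell and the decay time of excitation. The idea is that an extra spike can suppress later spikes, but if it suppresses few enough, its net postsynaptic effect *summed over a cycle* is positive at every phase. The field then acts as a monotone system on the perturbations that decide stability, even if it is not monotone.

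We use the Poisson coupling of Brémaud and Massoulié [1996] and Hirsch's idea of comparing the time derivative of a cycle with a positive solution. The idea that exponential decay can absorb a small delayed negative feedback appears in the exponential ordering of Smith and Thieme [1990].

A note on terminology. A "rhythm" means any non-stationary, time-periodic solution under a time-independent external input. Homogeneous oscillations, cluster states, standing waves and rotating waves are all included.

Section 2 gives the model and the results. Section 3 proves the instability and convergence theorems, and section 4 proves sharpness. The results are discussed in section 5. Estimates for single cells are collected in two appendices.

# 2. GOVERNING EQUATIONS FOR COLLECTIVE ACTIVITY

The letters $K$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the supremum norm.

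2.1. **Microscopic dynamics.** A cell receives an input $J(t)$ and fires with a conditional intensity that depends on this input and on its own past. We treat two types of cells.

*i) Soft-threshold cells.* The intensity is $f(J(t),\eta)\ge0$, where $\eta\subset(0,\infty)$ is the set of times elapsed since the previous spikes of the cell. We assume that $f$ is $C^2$ in $J$, that $f$, $\partial_Jf$ and $\partial_J^2f$ are bounded, and that

$$\partial_Jf\ge0,\qquad f(J,\eta')-f(J,\eta)\le\sum_{a\in\eta\setminus\eta'}\varrho(J,a),\qquad 0\le\varrho(J,a)\le Ke^{-ca}.\tag{1}$$

Thus a spike never raises the later intensity, and lowers it at lag $a$ by at most $\varrho(J,a)$. Let $\phi$ be a bounded, smooth, nondecreasing gain function, and let $a=\min\eta$. Examples are:

- absolute refractoriness [Wilson and Cowan, 1972]: $f=\phi(J)1_{a\ge\tau_h}$, with $\varrho=\phi(J)1_{a<\tau_h}$;
- exponential recovery: $f=\phi(J)(1-e^{-a/\tau_h})$, with $\varrho=\phi(J)e^{-a/\tau_h}$;
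- cumulative adaptation: $f=\phi\big(J-\sum_{a'\in\eta}\psi(a')\big)$ with $0\le\psi(a)\le Ke^{-ca}$, and $\varrho=\|\phi'\|\psi(a)$.

*ii) Hard-threshold cells.* The current $j$ obeys

$$dj=\Big(h(a)\,g(J(t))-\frac j{\tau_j}\Big)dt+\sqrt{2D}\,dW_t,\qquad h(a)=1-e^{-a/\tau_h},\tag{2}$$

with $D>0$ and reflection at $0$. Here $a$ is the time since the last spike. When $j$ reaches $j_c$ the cell fires, and $j$ and $a$ are reset to $0$. The function $g\ge0$ is nondecreasing and $C^2$, and $g,g',g''$ are bounded. This is the reduced cell of Qin and Sheremet [2022, equations 9, 10 and 20], with constant relaxation times.

Appendix B shows that such a cell, having last fired at time $s$, has a bounded intensity $F(t,s)$. This intensity is nondecreasing in the input history and nonincreasing in $s$.

For a given input, we define the *refractory deficit* of the two types by

$$\rho(t,s)=\varrho(J(t),t-s)\quad\text{(soft)},\qquad\rho(t,s)=F(t,-\infty)-F(t,s)\quad\text{(hard)}.\tag{3}$$

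A cell with intensity at most $\bar f$ can be generated from a unit-rate Poisson process on $\mathbb R\times[0,\bar f]$: it fires at the points that lie below its current intensity. We call two cells *coupled* if they use the same Poisson process.

2.2. **Mesoscopic dynamics.** Let $N[J](t)$ be the expected intensity of a cell started in the remote past. Its postsynaptic effect is

$$S[J]=\kappa*N[J],\qquad\kappa(t)=e^{-t/\tau}1_{t\ge0}.$$

The field occupies a compact metric space $\Omega$, with a probability measure $dx$ of full support. This may be a cortical patch, a ring, or a finite set of populations. Soft-threshold cells may depend measurably on $x$, with uniform constants. The governing equation is

$$J=Q+\mathcal WS[J],\qquad\mathcal WS(x,t)=\int_\Omega w(x,y)\int_0^\infty S(y,t-s)\,\mu_{xy}(ds)\,dy.\tag{4}$$

The external input $Q(x)$ and the connectivity $w(x,y)\ge0$ are continuous. The delay distributions $\mu_{xy}$ are probability measures, weakly continuous in $(x,y)$. They can also represent a synaptic rise time. No smallness or symmetry is assumed.

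Equations of this form are the standard large-population description of spiking networks [Gerstner, 2000, Chevallier, 2017, Raad et al., 2020], and we take (4) as the model. The following lemma is proved in appendix A.

**Lemma 1.** *For both cell types, $N[J]$ is well defined for bounded Borel inputs. The map $J\mapsto S[J]$ is causal and Fréchet differentiable in the supremum norm. Its derivative $\mathcal G=\mathcal G_J$ satisfies, uniformly in $J$,*

$$|\mathcal Gu(t)|\le K\sup_{r\ge0}e^{-cr}|u(t-r)|,\tag{5a}$$

$$\|\mathcal G_J-\mathcal G_{J'}\|\le K\|J-J'\|^{1/2},\tag{5b}$$

$$|\mathcal Gu(t)-\mathcal Gu(t')|\le K|t-t'|^{1/3}\|u\|.\tag{5c}$$

Write $\mathcal K=\mathcal W\mathcal G$ for the linearization of the right side of (4). By (5c) and the continuity of $w$ and $\mu$, it maps bounded sets to equicontinuous sets. By causality and (5c),

$$|\mathcal Ku(x,t)|\le K(t-t_0)^{1/3}\|u\|\quad\text{for }t\ge t_0,\text{ if }u=0\text{ up to time }t_0.\tag{6}$$

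Hence (4) is a contraction on short time intervals of fixed length. Every bounded history on $t\le0$ has a unique continuation that solves (4) for $t>0$. On bounded time intervals, the continuation is a $C^1$ function of the history and of any added stimulus.

We call a rhythm of period $T$ *stable* if the cycle averages $T^{-1}\int_{t-T}^tJ(x,r)\,dr$ stay arbitrarily close to those of the rhythm, for all $x$ and $t>0$, whenever the history is close enough to that of the rhythm in the supremum norm. Orbital stability implies this property, so our instability results also rule out orbital stability.

2.3. **Summary of the results.** Evaluate the deficit (3) along a rhythm of period $T$, and set

$$\theta=\sup_{x,s}\int_0^\infty\rho(s+a,s)\,da,\qquad\Theta_T=\sup_{x,s}\int_0^\infty\rho(s+a,s)\,e^{(a\bmod T)/\tau}\,da.\tag{7}$$

The number $\theta$ is roughly the firing rate of a recovered cell times the duration of refractoriness.

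**Theorem 1.** *For either cell type, a rhythm of period $T$ with $\Theta_T<1$ is unstable. Moreover, its linearized equation has a solution $e^{\gamma t}u(x,t)$, where $\gamma>0$ and $u\ge0$ is nonzero and $T$-periodic.*

**Corollary.** *Suppose that (4) has a stable rhythm of period $T$.*

*(a) For either cell type,*

$$T\ge\tau\log(1/\theta).\tag{8}$$

*(b) For absolute refractoriness, let $H(x,t)$ be the fraction of cells that are not refractory. Then*

$$\sup_{x,t}(1-H)\ge\frac1{1+e^{\min(T,\tau_h)/\tau}}.$$

*(c) For exponential recovery with $\tau_h\le\tau$,*

$$\sup_x\int_0^TN(x,t)\,dt\ge\frac{1-e^{-T/\tau_h}}2.$$

*(d) For hard-threshold cells, suppose that the drive is subthreshold along the rhythm: $\tau_jg(J)\le j_c-\Delta$ with $\Delta>0$. Then*

$$T\ge(1-o(1))\,\frac{\tau\Delta^2}{2D\tau_j}\qquad\text{as }D\to0,$$

*where the error term depends only on $D,\Delta,j_c,\tau_j,\tau_h$.*

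If refractoriness is both weak and short, the field settles to equilibrium.

**Theorem 2.** *Consider soft-threshold cells with $\varrho(J,a)\le\bar\varrho(a)$ and*

$$\Theta_\infty:=\int_0^\infty\bar\varrho(a)e^{a/\tau}da<1.$$

*Assume also that:*

*(i) for some $a_1$, $\partial_Jf$ has a positive lower bound when $\eta\cap(0,a_1)=\emptyset$ and $J$ lies in a bounded set;*

*(ii) some iterate of the kernel $w$ is strictly positive;*

*(iii) $\sup_{x,y}\int e^{s/\tau}\mu_{xy}(ds)<\infty$.*

*Let $J$ be bounded, uniformly Lipschitz in $t\in\mathbb R$, and a solution of (4) for $t>0$. Keep its history, and add to $Q$ a stimulus $\beta\sigma(x,t)$, where $\sigma\ge0$ is continuous, uniformly Lipschitz in $t$, nonzero, and supported in $0<t<\tau$. Then, for almost every $\beta\in\mathbb R$, the resulting solution converges uniformly to a stationary solution as $t\to\infty$.*

Every bounded solution defined for all times is Lipschitz in $t$. Thus, under these hypotheses, any periodic or chaotic regime is destroyed by arbitrarily small stimuli.

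The constant $1$ in Theorem 1 and the leading term in (8) are both optimal.

**Theorem 3.** *For every $C>1$ there is $K_C$ such that the following holds whenever $\tau_h/\tau$ is large enough. There is a field of two soft-threshold populations, one with absolute refractory period $\tau_h$ and one without refractoriness, that has an exponentially orbitally stable rhythm with*

$$\Theta_T<C,\qquad\theta\le C\,\frac{\tau_h}\tau\,e^{-\tau_h/\tau},\qquad T\le\tau_h+K_C\tau.$$

*In particular, $T=(1+o(1))\tau\log(1/\theta)$ as $\tau_h/\tau\to\infty$.*

# 3. STABILITY OF RHYTHMS AND CONVERGENCE TO EQUILIBRIUM

3.1. **The response of a population.** Start two coupled cells at the same time, and drive them by inputs $J'\ge J$. Let $n^+$ be the rate of spikes fired only by the cell with input $J'$, and $n^-$ the rate of spikes fired only by the other cell. The difference of their firing rates is $n^+-n^-$.

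A larger input does not lower the intensity. The first cell can therefore have the lower intensity only because of its own extra spikes. For soft-threshold cells, (1) bounds the shortfall at time $t$ by $\sum\rho(t,s)$, summed over these spikes $s$, with $\rho$ evaluated along $J$. For hard-threshold cells, a shortfall requires the last spike $s$ of the first cell to be later than that of the second. It is then an extra spike, and the shortfall is at most $\rho(t,s)$. Taking expectations gives, in both cases,

$$n^-(t)\le\int_{-\infty}^t\rho(t,s)\,n^+(s)\,ds.\tag{9}$$

**Lemma 2.** *Let $J$ be $T$-periodic with $\Theta_T<1$. Let $u\ge0$ be continuous, with $u(t+T)=e^{\gamma T}u(t)$ for some $\gamma\ge0$. Then, for $t'\le t$,*

$$\mathcal Gu(t)\ge(1-\Theta_T)\,e^{-(t-t')/\tau}\,\mathcal Gu(t')\ge0.\tag{10}$$

*Proof.* Put $u_0=u1_{[0,T)}$ and take $J'=J+\epsilon u_0$, with both cells started at a time $s_0<0$. Then $n^\pm$ vanish before time $0$. Fix an integer $M$ and define

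$$\chi_t(r)=\sum_{m\le M}e^{-\gamma mT}\kappa(t+mT-r),\qquad r\ge0.$$

This is a finite sum, and it vanishes for large $r$. Term by term, $\chi_t(r+a)\le e^{a/\tau}\chi_t(r)$ for $a\ge0$. Shifting the index gives $\chi_t(r+T)\le\chi_t(r)$. Together,

$$\chi_t(r+a)\le e^{(a\bmod T)/\tau}\chi_t(r).$$

By (7) and (9), $\int n^-\chi_t\le\Theta_T\int n^+\chi_t$. Hence $E(t)=\int(n^+-n^-)\chi_t$ satisfies

$$(1-\Theta_T)\int n^+\chi_t\le E(t)\le\int n^+\chi_t.$$

Since $\chi_t\ge e^{-(t-t')/\tau}\chi_{t'}$, the inequalities (10) hold with $E$ in place of $\mathcal Gu$.

Let $s_0\to-\infty$, divide by $\epsilon$, and let $\epsilon\to0$. The operator $\mathcal G$ commutes with shifts by $T$, so

$$\frac{E(t)}\epsilon\longrightarrow\sum_{m\le M}e^{-\gamma mT}\mathcal Gu_0(t+mT)=\mathcal G\big(u1_{[-MT,\infty)}\big)(t).$$

By (5a), this tends to $\mathcal Gu(t)$ as $M\to\infty$. ∎

3.2. **Perturbations of a rhythm: proof of Theorem 1.** On continuous $T$-periodic functions of $(x,t)$, define

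$$\mathcal K_\gamma u=e^{-\gamma t}\,\mathcal K(e^{\gamma t}u),\qquad\gamma\ge0.$$

This operator is compact by equicontinuity and positive by Lemma 2. It is norm-continuous in $\gamma$, by (5a) and the tightness of the family $\mu_{xy}$. Splitting the past at time $t-\delta$ and using (6) gives $\|\mathcal K_\gamma\|\le K(\delta^{1/3}+e^{-\gamma\delta})$ for every $\delta>0$. Thus $\|\mathcal K_\gamma\|\to0$ as $\gamma\to\infty$.

*The spectral radius of $\mathcal K_0$ exceeds one.* The rhythm is Lipschitz in $t$, because $N$ is bounded. Its time shifts also solve (4). By (5b), the bounded difference quotients $v_\epsilon=(J(\cdot+\epsilon)-J)/\epsilon$ satisfy

$$v_\epsilon=\mathcal K_0v_\epsilon+O(\epsilon^{1/2}).$$

By compactness, a subsequence converges uniformly. Hence $v=\partial_tJ$ is continuous and nonzero, and $v=\mathcal K_0v$.

Let $A=\mathcal K_0v^+$ and $B=\mathcal K_0v^-$, so that $v=A-B$. Put $c_0=(1-\Theta_T)e^{-T/\tau}\in(0,1)$. At each site, Lemma 2 gives $\min_t\mathcal Gv^\pm\ge c_0\max_t\mathcal Gv^\pm$. The operator $\mathcal W$ preserves this property, so it also holds for $A$ and $B$.

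For each $x$, the function $v(x,\cdot)$ has zero mean, so $A$ and $B$ agree at some time. It follows that $c_0^2A\le B$ and $c_0^2B\le A$ everywhere. Therefore

$$\mathcal K_0|v|=A+B\ge\frac{1+c_0^2}{1-c_0^2}\,|A-B|=\frac{1+c_0^2}{1-c_0^2}\,|v|.$$

Iterating this inequality shows that the spectral radius of $\mathcal K_0$ exceeds one.

*A growing mode.* The spectral radius is norm-continuous on compact operators [Newburgh, 1951], so it equals one for some $\gamma>0$. For a compact positive operator on a space of continuous functions, a positive spectral radius is an eigenvalue with a nonnegative eigenfunction [Krein and Rutman, 1948]. We obtain $u\ge0$, $u\neq0$, with $\mathcal K_\gamma u=u$. Then $e^{\gamma t}u$ solves the linearized equation.

*Nonlinear instability.* Let $X$ be the space of bounded Borel functions on $\Omega\times(-\infty,0]$. Let $\Phi:X\to X$ send a perturbation of the history to the perturbation one period later. This map is $C^1$ and fixes $0$.

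The derivative $\Phi'(0)$ is the sum of a shift, of norm at most one, and the operator that produces the newest period, which is compact. Its spectrum outside the unit circle therefore consists of isolated eigenvalues of finite multiplicity. One of them is $e^{\gamma T}$. Choose $R\in(1,e^{\gamma T})$ so that the circle of radius $R$ avoids the spectrum.

We now use the usual construction of the unstable manifold. On sequences $(\xi_k)_{k\le0}$ with norm $\sup_kR^{-k}\|\xi_k\|$, the map $(\xi_k)\mapsto(\xi_{k+1}-\Phi(\xi_k))_{k<0}$ is $C^1$. By the spectral splitting, its derivative at zero is onto and has a nonzero, finite-dimensional kernel. The implicit function theorem gives a nonzero backward orbit with $\|\xi_k\|\le KR^k$.

This orbit defines a solution $\tilde J\ne J$ on $t\le0$, with $\tilde J-J\to0$ as $t\to-\infty$. If all its cycle averages equaled those of $J$, it would be $T$-periodic, and hence equal to $J$. So one of its cycle averages differs from that of $J$ by a fixed positive amount. The arbitrarily small perturbations $\xi_k$, $k\to-\infty$, all lead to this deviation. ∎

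3.3. **Proof of the Corollary.** A stable rhythm has $\Theta_T\ge1$. Since $\Theta_T\le\theta e^{T/\tau}$, part (a) follows.

For (b), $N=\phi(J)H$ and $1-H(t)=\int_{t-\tau_h}^tN$. Let $H_*=\inf H$, which we may assume positive. Then

$$\int_s^{s+\tau_h}\phi(J)\,dt\le\frac{1-H_*}{H_*},\qquad\text{so}\qquad1\le\Theta_T\le e^{\min(T,\tau_h)/\tau}\,\frac{1-H_*}{H_*}.$$

Rearranging gives (b).

For (c), let $q=e^{-T/\tau_h}$ and $p=(1-q)^{-1}\sup_x\int_0^TN$. Then

$$N(t)\ge\phi(J(t))\Big(1-\int_{-\infty}^te^{-(t-s)/\tau_h}N(s)\,ds\Big)\ge(1-p)\,\phi(J(t)).$$

Since $\tau_h\le\tau$, summing (7) over periods gives $\Theta_T\le(1-q)^{-1}\sup_x\int_0^T\phi(J)\,dt$. If $p<1/2$, this is at most $p/(1-p)<1$, a contradiction.

Part (d) follows from (a) and Lemma 4 in appendix B. ∎

3.4. **Equilibrium states: proof of Theorem 2.** Take $\tau=1$, and denote the stimulated solution by $J^\beta$. We prove exponential separation for the linearized equation, in the spirit of Poláčik and Tereščák [1993]. Until the last step, constants may depend on $\beta$.

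*Two-sided response bounds.* For bounded $z\ge0$, drive coupled cells by $J^\beta+\epsilon z$ and $J^\beta$. A cell has been silent for the last $a_1$ time units with probability at least $e^{-\bar fa_1}$. Hence (1) and (i) give

$$n^-\le\bar\varrho*n^+,\qquad c\epsilon z-\bar\varrho*n^+\le n^+\le K\epsilon z+\bar\varrho*n^-.$$

Convolve with $\kappa$ and use $\kappa*\bar\varrho\le\Theta_\infty\kappa$. This shows that $\kappa*n^+$ is bounded above and below by positive multiples of $\epsilon\,\kappa*z$. It also shows that $\kappa*(n^+-n^-)$ lies between $(1-\Theta_\infty)\kappa*n^+$ and $\kappa*n^+$. In the limit,

$$c\,\kappa*z\le\mathcal Gz\le K\,\kappa*z.$$

By (iii), there is $d$ with $\mu_{xy}[0,d]\ge1/2$ for all $x,y$. Using (iii) again for the upper bound, $\mathcal L=e^t\mathcal Ke^{-t}$ is an integral operator whose kernel satisfies

$$c\,w(x,y)\,1_{r\le t-d}\le\mathcal L(x,t;y,r)\le K\,1_{r\le t}.\tag{11}$$

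Let $u=\partial_\beta J^\beta$ and $v=\partial_tJ^\beta$. We have $u=0$ for $t\le0$ and $u=\mathcal Ku+\sigma$ for $t>0$, so $u\ge\sigma\ge0$. Difference quotients, (5b) and dominated convergence give $v=\mathcal Kv$ for $t>1$. Thus $U=e^tu$ and $V=e^tv$ both solve $z=\mathcal Lz$ for $t>1$. Write

$$m_t(z)=\int_\Omega\int_{-\infty}^tz\,dr\,dx.$$

*A Harnack inequality.* Let the $n$-th iterate of $w$ be positive, and put $L_0=(n+1)(d+1)$. Suppose that $z\ge0$ solves $z=\mathcal Lz$ after a time $t\ge1$, with $m_t(z)<\infty$.

The upper bound in (11) and Gronwall's inequality give $m_{t+L_0}(z)\le Km_t(z)$. Applying the lower bound $n$ times gives $z\ge c\,m_t(z)$ after time $t+n(d+1)$. One more application shows that, after time $t+L_0$, the source term $\mathcal L(z1_{r\le t+L_0})$ lies between $c\,m_t(z)$ and $Km_t(z)$.

The same statements hold for $U$. The remaining Volterra equation has a positive resolvent. So there is $c_1\in(0,1)$, independent of $t$ and $z$, such that

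$$c_1\frac{m_t(z)}{m_t(U)}\le\frac zU\le\frac1{c_1}\frac{m_t(z)}{m_t(U)}\qquad\text{after time }t+L_0.\tag{12}$$

The lower bound on $U$ also gives $m_{t+L_0}(U)\ge(1+c)m_t(U)$.

*The ratio $v/u$ converges exponentially.* Given a large $\Lambda$, choose $L_1>L_0$ with $m_{t+L_1-L_0}(U)\ge\Lambda m_t(U)$ for all $t\ge1$. Set $t_k=1+L_0+kL_1$. Let $a_k$ and $b_k$ be the infimum and supremum of $V/U$ after time $t_k$. They are finite, by (12) applied to the solutions that continue $V^\pm$ from time $1$. Put

$$o_k=b_k-a_k,\qquad z_1=V-a_kU,\qquad z_2=b_kU-V,\qquad\nu_k=\frac{m_{t_k}(z_1^-+z_2^-)}{m_{t_k}(U)}.$$

At time $t_{k+1}-L_0$, split the histories of $z_1$ and $z_2$ into positive and negative parts. Continue each part as a solution and apply (12). We have $z_1^++z_2^+\ge o_kU$, and the negative parts vanish after $t_k$. Adding the resulting lower bounds for $z_1/U$ and $z_2/U$ gives

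$$o_{k+1}\le(1-c_1)\,o_k+\frac{\nu_k}{c_1\Lambda}.$$

Replacing $a_k,b_k$ by $a_{k+1},b_{k+1}$ increases $z_1^-+z_2^-$ by at most $o_kU$. Hence

$$\nu_{k+1}\le o_k+\frac{\nu_k}\Lambda.$$

For large $\Lambda$, this linear recursion has spectral radius less than one. So there is $\ell\in\mathbb R$ such that

$$|v-\ell u|\le Ke^{-ct}u\qquad\text{for large }t.\tag{13}$$

*Conclusion.* For $t>1$, the values of $J^\beta$ lie in a bounded interval that does not depend on $\beta$. Since $u\ge0$, the integral $\int_{\mathbb R}u\,d\beta$ is bounded uniformly in $x$ and $t>1$. By Fubini's theorem, for almost every $\beta$,

$$\int_\Omega\int_1^\infty e^{-t/k}u\,dt\,dx<\infty\qquad\text{for all }k=1,2,\dots$$

Fix such a $\beta$. If $\ell\ne0$, then (13) shows that $J^\beta$ is eventually monotone in time. If $\ell=0$, it shows that $\int_1^\infty|v|\,dt<\infty$ for almost every $x$. In both cases $J^\beta(x,t)$ converges for almost every $x$. The convergence is uniform, because the functions $J^\beta(\cdot,t)$ are equicontinuous and $dx$ has full support. By (5a), the limit solves (4). ∎

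# 4. A STABLE RHYTHM AT THE THRESHOLD

We now prove Theorem 3. When a refractory population is switched on, its postsynaptic effect can slightly overshoot its final level. A second population detects the overshoot and, after a delay, switches the first one on again.

4.1. **The field.** Take $\tau=1$, $L=\tau_h$ and $\lambda=Ce^{-L}$. Population 1 has gain $\lambda\phi$ and absolute refractory period $L$. Population 2 has intensity $\lambda\psi(J)$. The functions $\phi$ and $\psi$ are smooth and nondecreasing, with values in $[0,1]$. Hence $\theta\le\lambda L$ and $\Theta_T\le\lambda(e^L-1)<C$ for any rhythm.

Take $Q=0$, cross-connections of total weight $1/\lambda$, and a delay $d$ from population 2 to population 1. With $A=\phi(J_1)$, $B=\psi(J_2)$ and $n=N_1/\lambda$, equation (4) becomes

$$n(t)=A(t)\Big(1-\lambda\int_{t-L}^tn\Big),\qquad J_2=\kappa*n,\qquad J_1(t)=(\kappa*B)(t-d).\tag{14}$$

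The overshoot will be described by the $C^1$ function

$$\Sigma(y)=\begin{cases}1-y-e^{-y}/C,&y\le0,\\ (1-1/C)\,e^{-y},&y\ge0.\end{cases}$$

It increases from $-\infty$ to its maximum $\log C$, and then decreases to $0$. Since $C>1$, it crosses the level $\frac12\log C$ transversally at two points $y_-<y_+$.

We choose a large constant $R$, and then take $L$ large depending on $R$. In this section, constants $K$ depend only on $C$. Set

$$d=3R-y_-,\qquad2\varepsilon=(e^{y_+-y_-}-1)e^{-L-R},\qquad J_*=1-\lambda L+\tfrac12\lambda\log C.$$

Let $\phi$ rise from $0$ to $1$ on $[\varepsilon,2\varepsilon]$, and let $\psi$ rise from $0$ to $1$ on $[J_*,J_*+\lambda^3]$.

4.2. **One cycle.** Call the state at time $0$ *admissible* if $A=0$ on $[-R,0]$, and if the part of $J_1$ produced by $B|_{t\le0}$ has the following form for $t\ge0$:

- it equals $1-(1-\varepsilon)e^{-t}$ until it reaches $2\varepsilon$;
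- it then stays at least $2\varepsilon$ until time $d$;
- it equals $2\varepsilon e^{F-t}$ for $t\ge d$, where $|F-L-R|\le1$.

Then $A$ rises to $1$ within time $K\varepsilon$, stays there until time $F$, and falls to $0$ by time $F+\log2$. The shapes of both edges are fixed. Until its next rise, $A$ on $t>0$ depends only on $F$.

Between the end of the rise and time $F$, (14) gives

$$n(t)=1-\lambda\min(t,L)-\lambda e_0(t)+O(\lambda^2L^2),\qquad0\le e_0(t)\le(L-R-t)^+,$$

where $e_0$ accounts for spikes fired before time $0$. Also $0\le J_2(0)\le e^{-R}$. Write $J_2(L+y)=1-\lambda L+\lambda Y(y)$. Convolving with $\kappa$ gives

$$|Y(y)-\Sigma(y)|\le K(e^{-R-y}+\lambda L^2),\qquad-L\le y\le F-L.\tag{15}$$

We have $\partial_tJ_2=n-J_2$ and $\Sigma'=\max(-y,0)-\Sigma$. So $Y$ is also $C^1$-close to $\Sigma$ on the window $[y_--1,y_++1]$.

Outside this window, (15) keeps $Y$ below $\frac12\log C$ up to time $F$. On the left of the window, the error $Ke^{-R-y}$ is absorbed by the term $-e^{-y}/C$ of $\Sigma$. From time $F$ until the next rise,

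$$n\le A\big(1-\lambda L+\lambda(1-A)\big)+K\lambda^2L^2\le1-\lambda L+K\lambda^2L^2,$$

so $Y$ remains below that level.

It follows that $B$ has a single pulse in the cycle. The pulse has a plateau $B=1$, and its two edges last at most $K\lambda^2$. Define its effective onset $p$ and offset $q$ by

$$\int_0^te^rB\,dr=e^t-e^p\ \text{ on the plateau},\qquad\int_0^te^rB\,dr=e^q-e^p\ \text{ after the pulse}.$$

For large $R$ and $L$, the numbers $p-L$ and $q-L$ are as close as we wish to $y_-$ and $y_+$.

The pulse reaches population 1 near time $L+3R$, when $J_1<\varepsilon/2$. Since $K\lambda^2<\varepsilon/2$, the input $J_1$ crosses $[\varepsilon,2\varepsilon]$ while $B(t-d)=1$. Let $T'$ be the time at which it crosses $\varepsilon$, and let $T'+F'$ be the time at which it later returns to $2\varepsilon$. By (14),

$$(1-\varepsilon)e^{T'}=e^{p+d}-2\varepsilon e^F,\qquad2\varepsilon e^{T'+F'}=2\varepsilon e^F+e^d(e^q-e^p).\tag{16}$$

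Since $2\varepsilon e^F\le K$, we get $|T'-L-3R|\le1$ and $|F'-L-R|\le1$. The state at time $T'$ is therefore admissible.

For $(T,F)$ in the square $|T-L-3R|\le1$, $|F-L-R|\le1$, take as the history of $A$ the $T$-periodic train with the edges described above. Then (16) defines a continuous map $(T,F)\mapsto(T',F')$ of the square into itself. By Brouwer's theorem it has a fixed point, at which

$$2\varepsilon e^F=\sum_{k\ge1}e^{-kT}e^d(e^q-e^p).$$

This says that the periodic pulses of $B$ produce exactly the assumed input $J_1$. We have constructed a rhythm with $T\le L+3R+1$.

4.3. **Stability.** Mark the quantities of this rhythm by an asterisk. For a nearby admissible state, put

$$\delta_1=\int_{-\infty}^0e^{t/L}|A-A^*|\,dt,\qquad\delta_2=|F-F^*|.$$

By (14), $|n-n^*|(t)\le|A-A^*|(t)+\lambda\int_{t-L}^t|n-n^*|$. Since $\lambda L$ is small, this gives

$$\int_{-\infty}^0e^{t/L}|n-n^*|\,dt\le2\delta_1.$$

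Both $n$ and $n^*$ vanish on $[-R,0]$, and $A=A^*$ on $[0,L+R-1]$. Hence $|J_2-J_2^*|(0)\le Ke^{-R}\delta_1$, and on the latter interval

$$|n-n^*|(t)\le K\lambda\delta_1\,(1_{t<L-R}+\lambda L).$$

Convolving with $\kappa$ gives $|Y-Y^*|\le Ke^{-R}\delta_1$ on the window.

The crossings are transversal and $\psi$ is monotone. So each edge of $B$ lies between two time shifts, of size $Ke^{-R}\delta_1$, of the corresponding edge of $B^*$. The same bound follows for $|p-p^*|$ and $|q-q^*|$. By (16), the distances $\delta_1',\delta_2'$ after one cycle satisfy

$$|T'-T|+\delta_2'\le Ke^{-R}(\delta_1+\delta_2),\qquad\delta_1'\le e^{-1}\delta_1+\delta_2+K|T'-T|.$$

The three terms in the last bound come from the old history, the new falling edge, and the shift of $A^*$ by $T'-T$.

For large $R$, this recursion has spectral radius less than one. Thus $\delta_1$ and $\delta_2$ decay geometrically, and the phase shifts have a sum of order $\delta_1+\delta_2$. By (14), the solution stays close to the rhythm and converges exponentially to a time shift of it.

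Finally, consider an arbitrary small perturbation of the history. By continuous dependence, the solution stays uniformly close to the rhythm for three periods. Along the rhythm, $J_1$ rises through $[\varepsilon,2\varepsilon]$ while $J_2(t-d)$ is strictly above $J_*+\lambda^3$. The other inequalities required for admissibility also hold strictly. So the perturbed solution reaches an admissible state with $\delta_1+\delta_2$ small. This proves Theorem 3. ∎

# 5. DISCUSSION

Within the classes of cells studied here, excitation and refractoriness can sustain a rhythm at arbitrarily low firing rates, but the period must then grow at least like $\tau\log(1/\theta)$. No choice of wiring, coupling strength or delays avoids this limit, and two populations already attain it to leading order.

The restriction is much stronger when recovery is no slower than the decay of excitation. Qin and Sheremet [2022] take these two time constants equal in their examples, and suggest periods $T=\alpha\tau_h$ with $2\le\alpha\le4$ and $\tau_h$ between 3 and 6 ms. For soft-threshold cells with exponential recovery, part (c) of the Corollary then requires at least $0.43$ spikes per cell per cycle in the most active part of the field. This corresponds to a mean rate above 20 Hz throughout that range. The recording that motivates their subthreshold picture has a mean rate of 8.49 Hz. For such cells, a self-sustained refractory oscillation must recruit a substantial part of the local population in every cycle.

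Several restrictions should be kept in mind.

- The theorems concern the large-population equation (4). They are not statements about the two-variable closure of Qin and Sheremet. They do not exclude externally driven rhythms, or damped oscillations kept alive by finite-size noise.
- For hard-threshold cells, $\tau$ is a synaptic decay time. The bound is lost if synapses are instantaneous, as they are in the original model.
- Subthreshold resonance, bursting and synaptic depression are outside the hypotheses. Together with inhibition, they are natural places to look for the mechanism of an observed rhythm that violates (8).
- The example in section 4 uses a delay and gain functions with flat parts. It proves sharpness of Theorem 1, but does not satisfy the non-degeneracy assumptions of Theorem 2. Stronger bounds may hold for isotropic fields without delays.

# APPENDIX A. REGULARITY OF THE POPULATION RESPONSE, LEMMA 1

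*Loss of memory.* Couple two cells that have the same input and are started at times $s'<s$. Soft-threshold cells start with no past spikes, and hard-threshold cells start from reset. We claim that the expected absolute difference of their intensities at time $t$ is at most $Ke^{-c(t-s)}$.

For soft-threshold cells, take $K,c$ from (1). Let $Z_t=K\sum e^{-c(t-r)}$, summed over the past spikes $r$ fired by only one of the cells. Then $Z$ decays at rate $c$, and jumps by $K$ at a rate at most $\min(\bar f,Z)$. Put

$$Z_0=2K\bar f/c,\qquad\epsilon=e^{-2Z_0/c}/K,\qquad V(Z)=1-e^{-2Z/c}+\epsilon Z.$$

The drift of $V(Z_t)$ is at most

$$-Ze^{-2Z/c}-c\epsilon Z+\epsilon K\min(\bar f,Z)\le-\tfrac12c\epsilon Z,$$

as one checks separately for $Z\le Z_0$ and $Z\ge Z_0$. Since $V(Z)$ is comparable to $Z$ and $\mathbb EZ_s\le K\bar f/c$, the claim follows.

For hard-threshold cells, Lemma 3 below shows that the intensity is at least some $c_2>0$ once a unit of time has passed since the last spike. Consider an interval of length 2. With probability bounded below, its first half contains no Poisson point, and the first point of its second half lies below height $c_2$. Both cells then fire together and coincide afterwards. This proves the claim.

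Consequently, the firing rate converges as the starting time tends to $-\infty$. The limit defines $N[J]$.

*Differentiability.* Fix $t$. Let $S_k[J]$ be the postsynaptic effect at time $t$ of a cell started at time $t-k$, with $S_0=0$. It depends only on $J|_{[t-k,t]}$. By the claim, $|S_{k+1}-S_k|\le Ke^{-ck}$.

The second derivative of $S_k$ with respect to $J$ has norm at most $K(1+k)^3$.

- For soft-threshold cells, condition on the times of the $M$ Poisson points in $[t-k,t]$. The probability of a spike pattern is a product of $M$ factors $f/\bar f$ or $1-f/\bar f$. The second derivative of this law has total variation at most $KM^2$, and the postsynaptic effect is at most $M$. Finally, $\mathbb EM^3\le K(1+k)^3$.
- For hard-threshold cells, Girsanov's formula gives the second derivative in directions $u,v$ as $\mathbb E[Y(M_uM_v-\langle M_u,M_v\rangle+M_{u,v})]$. Here $M_u=\int hg'u\,dW/\sqrt{2D}$ and $M_{u,v}=\int hg''uv\,dW/\sqrt{2D}$. The variable $Y$ is the filtered spike train, whose second moment is bounded by Poisson domination. The Cauchy-Schwarz inequality gives the bound $K(1+k)\|u\|\|v\|$.

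A function on a normed space that is bounded by $\alpha$, with second derivative bounded by $\beta$, has first derivative bounded by $2\sqrt{\alpha\beta}$. Hence the derivative of $S_{k+1}-S_k$ is exponentially small in $k$. Interpolating with the bound on the second derivative shows that its $\frac12$-Hölder constant is also exponentially small. Summing over $k$ proves differentiability, (5a) and (5b).

Finally, $|S[J](t)-S[J](t')|\le K|t-t'|$ for every input. Apply this to $J$ and $J+\epsilon u$ with $\|u\|=1$, and use (5b):

$$|\mathcal Gu(t)-\mathcal Gu(t')|\le K|t-t'|/\epsilon+K\epsilon^{1/2}.$$

The choice $\epsilon=|t-t'|^{2/3}$ gives (5c). ∎

# APPENDIX B. THE HARD-THRESHOLD CELL, EQUATION (2)

Between spikes, (2) is a reflected Ornstein-Uhlenbeck process with a deterministic drive $b(t)\in[0,\bar b]$. Let $P_b(s,t)$ be the probability that this process, started from $0$ at time $s$, does not reach $j_c$ by time $t$.

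Let $\bar\lambda$ be the exponential decay rate of $P_{\bar b}(0,t)$. It is the principal eigenvalue of a self-adjoint Sturm-Liouville problem:

$$\bar\lambda=\min_{\varphi(j_c)=0}\frac{D\int_0^{j_c}\varphi'^2\,m\,dj}{\int_0^{j_c}\varphi^2\,m\,dj},\qquad m(j)=e^{-(j-\bar b\tau_j)^2/(2D\tau_j)}.\tag{17}$$

**Lemma 3.** *If $s'\le s$ and $b'\ge b$ on $[s,\infty)$, then $P_{b'}(s',t)/P_b(s,t)$ is nonincreasing in $t\ge s$. The function $-\log P_b(s,\cdot)$ is Lipschitz, with slope at most $\bar\lambda$. For $t\ge s+1$, its slope is at least a positive constant independent of $b$ and $s$.*

*Proof.* Discretize time with steps of length $\delta$, using

$$j\mapsto\Big(e^{-\delta/\tau_j}j+\int b\,dt+\sqrt{2D\delta}\,\xi\Big)^+,$$

where $\xi$ is a standard Gaussian variable. After each step, condition on $j<j_c$. Let $G$ and $\tilde G$ be the distribution functions for $(b,s)$ and $(b',s')$. We show that both are log-concave, and that from time $s$ on

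$$\tilde G(x)\,G(y)\le\tilde G(y)\,G(x)\qquad\text{for }x\le y.\tag{18}$$

The initial distribution function $1_{x\ge0}$ is log-concave, and (18) holds at time $s$ because $G=1_{x\ge0}$. Each operation in a step preserves both properties.

- Scaling clearly does.
- Gaussian convolution preserves log-concavity [Prékopa, 1973]. It preserves (18) because the Gaussian kernel is totally positive of order two [Karlin, 1968].
- Translating $\tilde G$ further to the right than $G$ preserves (18). Indeed, by log-concavity, $\tilde G(x-a)/\tilde G(x)$ is nondecreasing in $x$ for $a\ge0$.
- Reflection multiplies both functions by $1_{x\ge0}$.
- Conditioning replaces $G(x)$ by $G(\min(x,j_c))/G(j_c)$, and likewise for $\tilde G$.

Just before conditioning, let $y\to\infty$ in (18). This gives $\tilde G(j_c)\le G(j_c)$, so the one-step survival probabilities are ordered. The scheme converges in law to the reflected diffusion, whose running maximum has no atom at $j_c$. The first statement follows.

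Apply it with $b=b'$ constant. This shows that $-\log P_b(0,\cdot)$ is convex for a constant drive. Its slope is therefore at most $\bar\lambda$ when $b=\bar b$. When $b=0$, its slope is at least $-\log P_0(0,1)>0$ from time $1$ on. Comparing a general drive with these two proves the remaining statements. ∎

Define $F(t,s)$ as the upper left derivative in $t$ of $-\log P_b(s,t)$, for $b(t)=h(t-s)g(J(t))$. By the strong Markov property, $F$ is the conditional intensity of the cell. A larger input and an earlier last spike both increase $b$. So Lemma 3 gives the properties stated in section 2.1.

**Lemma 4.** *If $\tau_jg(J(t))\le j_c-\Delta$ for all $t$, then, uniformly over such inputs,*

$$\sup_s\int_s^\infty\rho(t,s)\,dt\le\exp\Big(-\frac{\Delta^2-o(1)}{2D\tau_j}\Big)\qquad\text{as }D\to0.$$

*Proof.* Take $\bar b=(j_c-\Delta)/\tau_j$. In (17), use $\varphi=\min(1,(j_c-j)/\delta)$ with arbitrarily small fixed $\delta$. This gives

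$$\bar\lambda\le\exp\big(-(\Delta^2-o(1))/(2D\tau_j)\big).\tag{19}$$

We divide time into blocks of length $a_0=D^{-2}$. Constants in this proof do not depend on $D$.

Take two reflected processes with the same drive, started in $[0,j_c]$, and ignore the threshold. Give them opposite noise until they meet, and the same noise afterwards. Until they meet, their distance is dominated by an Ornstein-Uhlenbeck process with noise amplitude $2\sqrt{2D}$. By a time change to Brownian motion, they fail to meet within one block with probability at most $KD^{-1/2}e^{-a_0/\tau_j}$. Put

$$\epsilon=\bar\lambda a_0+KD^{-1/2}e^{-a_0/\tau_j}.$$

For small $D$ we have $\epsilon\le1/8$.

A *survivor law* is the law of the process, started from $0$ with any drive in $[0,\bar b]$, conditioned on not having fired. By Lemma 3, a cell with a survivor law fires in the next block with probability at most $\bar\lambda a_0$.

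Fix a drive and a horizon $t$. Let $V(r,j)$ be the probability of not firing during $(r,t]$, starting from $j$ at time $r$. It is nonincreasing in $j$. We claim that every survivor law $\nu$ satisfies

$$\int V(r,j)\,\nu(dj)\ge(1-4\epsilon)\,V(r,0).\tag{20}$$

This is clear for $r\ge t-a_0$. Assume it at time $r+a_0$. Couple cells started at time $r$ from $0$ and from $\nu$ as above. Except on an event of probability at most $\epsilon$, the second cell survives the block and meets the first. Hence

$$\int V(r,j)\,\nu(dj)\ge V(r,0)-\epsilon V(r+a_0,0).$$

The induction hypothesis also gives

$$V(r,0)\ge(1-\epsilon)(1-4\epsilon)V(r+a_0,0)\ge\tfrac14V(r+a_0,0).\tag{21}$$

These two inequalities prove (20). The lower bound in (21) holds equally for a cell started from any survivor law.

Now compare cells that last fired at times $s'<s$. Their drives satisfy $0\le b'-b\le\bar be^{-(r-s)/\tau_h}$ at times $r\ge s$. The first block contributes at most $\bar\lambda a_0$ to

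$$\int_s^t\big[F(r,s')-F(r,s)\big]\,dr.$$

The rest of this integral is the logarithm of the ratio of the two conditional survival probabilities from $s+a_0$ to $t$. By (20), replacing one initial survivor law by the other changes this logarithm by at most $-\log(1-4\epsilon)$.

It remains to replace $b'$ by $b$, one block at a time. Consider the block $[r,r+a_0]$ with $r=s+ka_0$, $k\ge1$. Girsanov's formula and Pinsker's inequality bound the total variation distance between the two path laws on this block by

$$\epsilon_k=KD^{-1/2}e^{-ka_0/\tau_h}.$$

Conditional on survival to time $r$, the two survival probabilities differ by at most $\epsilon_kV(r+a_0,0)$, where $V=1$ beyond the horizon. By (21), both are at least $V(r+a_0,0)/4$. So the logarithm changes by at most $4\epsilon_k$.

Sum over $k$, and let $s'\to-\infty$ and $t\to\infty$. We obtain

$$\int_s^\infty\rho(t,s)\,dt\le K\big(\epsilon+D^{-1/2}e^{-a_0/\tau_h}\big).$$

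Since $a_0=D^{-2}$, the lemma follows from (19). ∎
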